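# The decidability frontier of aggregate constraints with products of distinct attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repairing a numerical database is decidable under linear aggregate constraints, and undecidable in general when measure attributes may be multiplied. We determine which families of products of distinct attributes can be allowed, assuming that some measure attribute is an integer. Minimal-repair checking and consistent answering of ground atomic queries are decidable for all constraints over a family exactly when the family is *hierarchical*. When no product mixes integer and real attributes, repair existence is decidable exactly when the integer products satisfy a weaker condition, *saturation*, and the real products have linearly independent exponent vectors. In the decidable cases we obtain the exact worst-case data complexity of repair existence and minimal-repair checking. The main tool is an extension of the Bel'tyukov–Lipshitz theorem: integer solvability of polynomial inequalities whose monomials are multilinear and form a saturated family is in NEXP. In particular, integer programming with constraints $x_1\cdots x_k\mid z$ is decidable.

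## 1 Introduction

Aggregate constraints relate the detail values stored in a database to its summary values. Flesca, Furfaro and Parisi [8] studied how to restore such constraints by updating numbers, and how to query all minimal repairs at once. Their constraints are linear in the attributes that can be updated. Many totals are not, since they add up products such as price times quantity, and any factor may be wrong.

**Example 1.** A scanned rental invoice is stored in the relation *Rental* below and in a tuple of *Invoice(Id, Fleet, Amount)* with *Fleet* = 5 and *Amount* = 1050. All values are integers.

| Id | Units ($U$) | Days ($D$) | Rate ($R$) |
|---|---|---|---|
| 1 | 2 | 10 | 30 |
| 2 | 3 | 5 | 80 |

The invoice should satisfy three constraints:

1. the sum of $U$ equals *Fleet*;
2. every value of $D$ lies between 1 and 31;
3. the sum of $U\times D\times R$ equals *Amount*.

The third is violated, and changing 80 to 30 is a repair. The constraints read a rental tuple only through the products $U$, $D$ and $UDR$.

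Unrestricted products make repair existence undecidable, and [8] left open the identification of decidable cases. We address this question by classifying families of products. For the family in Example 1 the answer is unexpected: whether a repair exists is always decidable, but whether a given repair is minimal can be undecidable.

### 1.1 Related Work

Consistent query answers were introduced by Arenas, Bertossi and Chomicki [1]. For linear aggregate constraints, [8] showed that repair existence is NP-complete and minimal-repair checking is coNP-complete. It also showed that consistent query answering is $\Pi_2^p$-complete for *set*-minimal repairs and $\Delta_2^p[\log n]$-complete for *card*-minimal repairs. A method for computing repairs under a restricted class of linear constraints was given in [9]. Bertossi, Bravo, Franconi and Lopatenko [4] proved undecidability in the presence of non-linear aggregate constraints.

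The underlying arithmetic lies between two classical results. Polynomial equations over $\mathbb Z$ are undecidable [15]. Existential Presburger arithmetic with divisibility (EPAD), whose atoms are linear inequalities and divisibilities between linear terms, is decidable, as shown by Bel'tyukov [3] and Lipshitz [14]. Lechner, Ouaknine and Worrell [13] placed EPAD in NEXP, and Barros, Cadilhac and Pérez [2] proved it NEXP-hard. Divisibility between real numbers is studied in [18, 20]. Constraints $x\le yz$ without divisibility are studied in [11, 16].

Our decision procedure follows Lipshitz's plan, as developed in [13, 7]: normalize the system, then assemble an integer solution from solutions at each prime. In that setting it suffices to record which terms a new prime must divide. With products, the multiplicities of the prime must also satisfy additive relations. The new step is to show that, under saturation, suitable multiplicities exist unless a variable can be eliminated. Our undecidability proofs use J. Robinson's idea of obtaining multiplication from $n(n+1)=\operatorname{lcm}(n,n+1)$ [17]. The notion of hierarchy is the one used for queries by Dalvi and Suciu [6].

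### 1.2 Main Contribution

Fix a family $\mathcal H$ of products of distinct measure attributes, involving at least one integer attribute. We classify the worst-case data complexity of the constraints that use only these products.

- If no product mixes integers and reals, *repair existence* is NP-complete, NEXP-complete or undecidable, according to an explicit condition on $\mathcal H$ (Theorem 2).
- For arbitrary attribute types, *minimal-repair checking* is coNP-complete, coNEXP-complete or undecidable (Theorem 3).
- In the three cases of Theorem 3, *consistent answering* of ground atoms is, respectively, in the polynomial hierarchy, NEXP-hard and in $\mathrm P^{\mathrm{NEXP}}$, or undecidable (Theorem 4).

The decidable side of Theorem 2 rests on a new decidable case of Hilbert's tenth problem (Theorem 1). For the attributes of Example 1 the results read as follows.

| Products allowed on *Rental* | Repair existence | Minimal-repair checking |
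|---|---|---|
| $UDR$ | NP-complete | coNP-complete |
| $UD,\ UR$ | NP-complete | coNEXP-complete |
| $U,\ UD,\ UDR$ | NEXP-complete | coNEXP-complete |
| $U,\ D,\ UDR$ | NEXP-complete | undecidable |
| $UD,\ UR,\ DR$ | undecidable | undecidable |

## 2 Preliminaries

A database scheme designates some numerical attributes as *measure attributes*, each with domain $\mathbb Z$ or $\mathbb R$. A relation with measure attributes has an integer key *Id*, which is not a measure attribute. Input numbers are rationals written in binary. We write $v_p$ for the $p$-adic valuation and $\mathbf 1_U$ for the indicator vector of a set $U$.

### 2.1 Aggregate constraints

A *product* is a nonempty set of measure attributes of one relation. Its value on a tuple is the product of the values of those attributes. Let $\mathcal H$ be a family of products such that every measure attribute occurs in at least one of them.

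An *$\mathcal H$-expression* is a sum of terms. Each term multiplies a constant, any number of non-measure numerical attributes, and at most one member of $\mathcal H$. An *aggregation function* has the form
$$\chi(\bar x)=\texttt{SELECT sum}(E)\ \texttt{FROM}\ R\ \texttt{WHERE}\ \alpha(\bar x),$$
where $E$ is an $\mathcal H$-expression on $R$ and $\alpha$ is a Boolean combination of comparisons between attributes, parameters and constants. An empty sum is 0.

**Definition 1 ($\mathcal H$-constraint).** An *$\mathcal H$-constraint* is a sentence
$$\forall\bar x\ \Big(\phi(\bar x)\Rightarrow\sum_i c_i\,\chi_i(X_i)\le K\Big),$$
where $\phi$ is a conjunction of relational atoms, $c_i$ and $K$ are constants, and each $X_i$ lists constants and variables of $\phi$. If $A$ is a measure attribute with $\{A\}\notin\mathcal H$, a WHERE clause may compare $A$ only with 0, and the position of $A$ in an atom of $\phi$ must hold a variable used nowhere else.

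When $\mathcal H$ consists of all singletons, these are the linear constraints of [8].

The *occurrence set* of an attribute $A$ is $\mathcal H_A=\{e\in\mathcal H: A\in e\}$. For $e\in\mathcal H$, let ${\uparrow}e=\{e'\in\mathcal H:e\subseteq e'\}$. A set $U\subseteq\mathcal H$ is an *upset* if ${\uparrow}e\subseteq U$ for all $e\in U$. It is *connected* if it is nonempty and the graph joining its comparable members is connected.

**Definition 2 (Classes of families).** The family $\mathcal H$ is

- *saturated* if every connected upset whose members share an attribute is an occurrence set;
- *hierarchical* if any two occurrence sets are disjoint or nested;
- *flat* if it is hierarchical and no integer attribute has its occurrence set strictly contained in another.

In a hierarchical family, the products contained in a given product form a chain. Hence every connected upset is some ${\uparrow}e$, which is the smallest occurrence set of an attribute of $e$. So hierarchical families are saturated. The family $\{U,D,UDR\}$ is saturated and not hierarchical.

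We apply the same notions to families of multilinear monomials, viewed as sets of unknowns. Saturation is preserved by unions over disjoint sets of unknowns. It is also preserved by passing to a subfamily $\mathcal H'$. Indeed, a connected upset $U'$ of $\mathcal H'$ with a shared attribute generates such an upset $U$ of $\mathcal H$, and $U\cap\mathcal H'=U'$.

### 2.2 Updates

A *cell* is a pair consisting of a tuple and one of its measure attributes. An *update* $\rho$ of a database $D$ gives new values to a set $\lambda(\rho)$ of cells, producing the database $\rho(D)$.

## 3 Repairing inconsistent databases

**Definition 3 (Repair).** A *repair* for $D$ with respect to a finite set $\mathcal{AC}$ of constraints is a possibly empty update $\rho$ such that $\rho(D)\models\mathcal{AC}$. A set $S$ of cells is *feasible* if $\lambda(\rho)\subseteq S$ for some repair $\rho$.

Our database results concern data complexity. An upper bound for $\mathcal H$ holds for every fixed set of $\mathcal H$-constraints. A lower bound holds for some fixed set, over the scheme extended with relations that have no measure attributes.

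**Lemma 1.** Fix a set of $\mathcal H$-constraints. Given $D$ and a set $S$ of cells, a nondeterministic polynomial-time algorithm outputs a sign in $\{-1,0,1\}$ for each cell of $S$ and a system of strict or weak polynomial inequalities in these cells, with the following properties.

1. An assignment to $S$ makes the database consistent iff it satisfies the signs and the system of some branch.
2. Every non-constant monomial is the product of the cells in $S\cap(\{t\}\times e)$, for a tuple $t$ and some $e\in\mathcal H$.

*Proof.* Guess the signs. Also guess how the cells $(t,A)\in S$ with $\{A\}\in\mathcal H$ compare with each other and with the numbers in $D$ and $\mathcal{AC}$, and output these comparisons. The guesses determine the matches of each $\phi$ and the tuples selected by each WHERE clause. There are polynomially many matches, and each contributes one inequality. ∎

If all measure attributes are real, Lemma 1 and Tarski's theorem [19] make every problem in this paper decidable. **From now on, at least one measure attribute is an integer.**

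**Theorem 1 (Saturated systems).** The following problem is in NEXP: given a system of polynomial inequalities with integer coefficients whose non-constant monomials are multilinear and form a saturated family, decide whether it has a solution in positive integers. The same holds for solutions in $\mathbb Z$.

*Proof.* The proof is given in the appendix. ∎

**Corollary 1.** Satisfiability over $\mathbb Z$ of positive Boolean combinations of linear inequalities and atoms $t_1\cdots t_k\mid t$, where $t_1,\dots,t_k,t$ are linear terms, is in NEXP.

*Proof.* Guess a set of atoms that makes the formula true. Replace each divisibility by $x_i=t_i$ $(i\le k)$ and $x_1\cdots x_k\,y=t$, with fresh unknowns. The family $\{x_1,\dots,x_k,\ x_1\cdots x_ky\}$ is saturated: its connected upsets with a shared unknown are exactly the occurrence sets of $y,x_1,\dots,x_k$. ∎

For the lower bounds, call a *simple system* a conjunction of equations $u=1$, $u=v$ and $u+v=w$ over the positive integers.

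**Lemma 2.** Solvability of simple systems is NP-hard. It is NEXP-hard if atoms $u\mid v$ are allowed, and undecidable if atoms $uv=w$ are allowed.

*Proof.* Linear inequalities over $\mathbb Z$ translate into simple systems in polynomial time: write unknowns as differences, move negative terms across, add slack unknowns, and build coefficients by doubling. The first claim follows, and the third follows from [15].

For the second claim, reduce from EPAD satisfiability, which is NEXP-hard under polynomial-time many-one reductions [2]. Push negations to the atoms, and replace $t\nmid t'$ by
$$(t=0\wedge t'\ne0)\ \vee\ (0<r<|t|\ \wedge\ t\mid t'+r),$$
with $r$ fresh. Then replace $t\mid t'$ by $t'=0\vee(|t|=u\wedge|t'|=v)$, where $u,v$ are fresh positive unknowns and $u\mid v$ is imposed at the top level.

What remains is a positive Boolean combination of inequalities $t\ge0$. For each of them introduce a bit $b$ and a positive unknown $s$, with $s\mid s+b$ and $t+s\ge1$. These conditions force $t\ge0$ if $b=1$, and do not restrict $t$ if $b=0$. Linear inequalities express that the bits satisfy the Boolean combination. ∎

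**Theorem 2 (Repair existence).** Suppose that $\mathcal H=\mathcal H^{\mathbb Z}\cup\mathcal H^{\mathbb R}$, where the products of $\mathcal H^{\mathbb Z}$ contain only integer attributes and those of $\mathcal H^{\mathbb R}$ only real attributes.

1. Suppose that $\mathcal H^{\mathbb Z}$ is saturated and the vectors $\mathbf 1_e$, $e\in\mathcal H^{\mathbb R}$, are linearly independent. Then repair existence is NP-complete if no member of $\mathcal H^{\mathbb Z}$ strictly contains another, and NEXP-complete otherwise.
2. In all other cases repair existence is undecidable.

*Proof. (Membership)* Apply Lemma 1 to the set of all cells. Substitute 0 for the cells of sign 0 and negate those of sign $-1$, so that all unknowns are positive. Taking logarithms shows that the real monomials take all positive values independently. We can therefore replace them by positive real unknowns $\bar z$, which occur linearly.

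To eliminate $\bar z$, give every strict inequality a common slack $\varepsilon\in[0,1]$. For fixed values of the integer monomials, the maximum of $\varepsilon$ is attained at a vertex of the resulting polyhedron, if that polyhedron is nonempty. Guess the rows defining the vertex. Cramer's rule expresses $(\bar z,\varepsilon)$ as an affine function of the integer monomials, of polynomial size. Substitute it and require $\varepsilon>0$.

The remaining monomials form a subfamily of disjoint copies of $\mathcal H^{\mathbb Z}$, so Theorem 1 gives membership in NEXP. If $\mathcal H^{\mathbb Z}$ has no strict inclusion, each $\{e\}$ is a connected upset, so each product has an attribute that occurs in no other. The integer monomials then take all positive values independently. The system is an integer program, and the problem is in NP.

*(Hardness)* A *copy* is an assignment to all measure attributes. Copy $i\ge1$ is stored as one tuple with key $i$ in each relation that has measure attributes. The value $e(i)$ of a product $e$ in copy $i$ is given by an aggregation function.

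An *$\mathcal H$-formula* is a conjunction of atoms $s\ge1$, $s=1$, $s=s'$ and $s+s'=s''$ between terms $e(i)$. Up to the choice of copies there are finitely many shapes of atom. For each shape, add a relation that lists the copies involved and constraints that impose the atom on each listed tuple. This fixed set of constraints reduces satisfiability of $\mathcal H$-formulas to repair existence.

Call a copy *positive* if all its integer products are required to be at least 1. Its integer attributes may then be taken positive, by passing to absolute values. An integer product in a fresh positive copy ranges over all positive integers, so simple systems are expressible. If $e\subsetneq e'$ are integer products, the pairs $(e(i),e'(i))$ are exactly the pairs $(u,v)$ with $u\mid v$. Lemma 2 gives both hardness claims.

*(Undecidability)* By Lemma 2, it suffices to express multiplication of positive integers.

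Suppose first that the real products are dependent. Take a dependency $\sum_{e\in C}c_e\mathbf 1_e=0$ with integer coefficients and minimal support $C$. Then $|C|\ge3$ and both signs occur, so we may assume that three members have coefficients $a,b,-c$ with $a,b,c>0$. By minimality, the positive vectors of values taken by $C$ are exactly those satisfying $\prod_{e\in C}e(i)^{c_e}=1$. Setting the other members of $C$ to 1 expresses
$$Q(s_1,s_2,s_3):\quad s_1,s_2,s_3\ge1\ \text{ and }\ s_1^as_2^b=s_3^c.$$
Now $uv=w$ iff $Q(v,1,r)\wedge Q(1,s,r)\wedge Q(u,s,t)\wedge Q(w,1,t)$ holds for some $r,s,t$.

Suppose next that $\mathcal H^{\mathbb Z}$ is not saturated, and consider only integer products. We express $m=n(n+1)$. This suffices because
$$(u+v)(u+v+1)=u(u+1)+v(v+1)+2uv.$$

*Case 1: some ${\uparrow}e$ is not an occurrence set.* Choose $A\in e$ with $\mathcal H_A$ minimal among the attributes of $e$. Since $\mathcal H_A\supsetneq{\uparrow}e$, some $d\in\mathcal H_A$ does not contain $e$. Choose $B\in e\setminus d$ with $\mathcal H_B$ minimal. Then $\mathcal H_B$ is minimal among all attributes of $e$, since an attribute with a smaller occurrence set also lies outside $d$. The sets $\mathcal H_A$ and $\mathcal H_B$ differ, so they are incomparable.

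In a positive copy, require

- value $n$ on $\mathcal H_A\setminus\mathcal H_B$;
- value $n+1$ on $\mathcal H_B\setminus\mathcal H_A$;
- value 1 outside $\mathcal H_A\cup\mathcal H_B$;
- value $m$ on $e$.

Setting $A=n$, $B=n+1$ and all other attributes to 1 gives a solution with $m=n(n+1)$.

Conversely, since $n$ and $n+1$ are coprime, an attribute with value greater than 1 has its occurrence set inside $\mathcal H_A$ or inside $\mathcal H_B$. If the attribute lies in $e$, this inclusion is an equality. Let $n_A$ and $n_B$ be the products of the values of the attributes with occurrence set $\mathcal H_A$ and $\mathcal H_B$, respectively. Then
$$m=n_An_B,\qquad n_A\mid n,\qquad n_B\mid n+1 .$$
If $\mathcal H_A$ and $\mathcal H_B$ are minimal among all occurrence sets, no other attribute exceeds 1. Hence $n_A=n$ and $n_B=n+1$, as required.

Otherwise, say $\mathcal H_C\subsetneq\mathcal H_A$; the argument for $B$ is the same. Then $C\notin e$. Pick $c\in\mathcal H_C$, and consider a positive copy in which all products outside $\mathcal H_A$ equal 1. Every attribute of $e$ that exceeds 1 has occurrence set $\mathcal H_A$, so the value of $e$ divides that of $c$. Every pair $u\mid v$ arises in this way, from $A=u$ and $C=v/u$. Thus divisibility is expressible, and adding $n\mid m$ and $n+1\mid m$ forces $m=n(n+1)$.

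*Case 2: every ${\uparrow}e$ is the occurrence set of some attribute $A_e$.* Let $U$ be a connected upset that has a shared attribute and is not an occurrence set. It has at least two members, hence a strict inclusion, so divisibility is expressible. Among the attributes shared by $U$, choose $A$ with $\mathcal H_A$ minimal, and pick $d\in\mathcal H_A\setminus U$.

Put $n_1=n$ and $n_2=n+1$. Take two positive copies and positive unknowns $z_1,z_2$. Require $z_1=z_2+m$ and, for $i=1,2$,
$$n_i\mid m,\qquad m\mid e(i)\ \text{ and }\ e(i)\mid z_i\quad(e\in U),$$
$$e(i)=n_i\quad(e\in\mathcal H_A\setminus U),\qquad e(i)=1\quad(e\notin\mathcal H_A).$$

Suppose $m=n_1n_2$. In copy $i$, set $A=n_i$, set $A_e=n_{3-i}$ for $e\in U$, and set all other attributes to 1. The attributes $A_e$ with $e\in U$ occur only within $U$. Each $e\in U$ gets a value $n_in_{3-i}^k$ with $1\le k\le|U|$. The numbers $n_1n_2^{|U|}$ and $n_2n_1^{|U|}$ have greatest common divisor $m$, so they have positive multiples $z_1,z_2$ with $z_1-z_2=m$.

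Conversely, take a solution and a prime $p$. For some $i$ we have $v_p(z_i)\le v_p(m)$, and so $v_p(e(i))=v_p(m)$ for all $e\in U$. Let $C$ be an attribute that occurs in a member of $U$ and whose value in copy $i$ is divisible by $p$. It cannot lie in the difference of two comparable members of $U$. By connectedness, it is shared by $U$. Moreover $\mathcal H_C\subseteq\mathcal H_A$, because all other products equal 1. Minimality gives $\mathcal H_C=\mathcal H_A$, so $C\in d$. Therefore $v_p(m)\le v_p(d(i))=v_p(n_i)$. It follows that $m\mid n_1n_2$, and hence $m=n_1n_2$. ∎

### 3.1 Minimal repairs

**Definition 4 (Minimal repairs [8]).** A repair $\rho$ is *set*-minimal if no proper subset of $\lambda(\rho)$ is feasible. It is *card*-minimal if no set with fewer cells is feasible.

Minimality involves keeping individual cells fixed, which $\mathcal H$-constraints may be unable to express. In Example 1, fixing $R=1$ turns $\{U,D,UDR\}$ into $\{U,D,UD\}$, which is multiplication. This is why the frontier moves from saturation to hierarchy.

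**Lemma 3.** Let $\mathcal H$ be hierarchical, with arbitrary attribute types. Let $\mathcal C$ be NP if $\mathcal H$ is flat, and NEXP otherwise. Deciding whether a set $S$ of cells is feasible is in $\mathcal C$. So is deciding, for a ground atom $q$, whether some repair $\rho$ has $\lambda(\rho)\subseteq S$ and $q\notin\rho(D)$.

*Proof.* Apply Lemma 1. At most one tuple agrees with $q$ on all non-measure attributes. If there is one, guess a cell $x^*$ of it that will differ from the corresponding value $v$ of $q$. If $x^*\notin S$, check this directly. Thus the second problem adds at most one condition $x^*\ne v$.

Order the attributes by decreasing size of their occurrence sets, with integer attributes first among ties. Call $A$ an ancestor of $B$ if $A$ precedes $B$ and $\mathcal H_A\supseteq\mathcal H_B$. Since $\mathcal H$ is hierarchical, this defines a forest in which every product is a path from a root. Within each tuple, restrict the ancestor relation to the cells in $S$.

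For $x\in S$, let $z'_x$ be the product of its ancestors and let $z_x=x\,z'_x$. Each $z'_x$ is either 1 or some $z_y$. Every monomial is some $z_x$, so the inequalities are linear in these quantities. Numbers $z_x$ come from an assignment with the guessed signs iff they have the implied signs and
$$z_x\in\mathbb Z\cdot z'_x\quad\text{for every integer cell }x.\tag{1}$$
Indeed, take $x=z_x/z'_x$ if $z'_x\ne0$, and any integer of the right sign otherwise.

If $z'_{x^*}$ has sign 0, the condition $x^*\ne v$ can be met unless $x^*$ has sign 0 and $v=0$. Otherwise the condition is $z_{x^*}\neq v\,z'_{x^*}$, and we guess a strict inequality for it.

Once the quotients in (1) are fixed, the system is linear with rational coefficients. So if it is solvable, it has a rational solution. Multiplying by an unknown positive common denominator gives an equisatisfiable system of linear inequalities and divisibilities over $\mathbb Z$. By Corollary 1, or by [13], this is in NEXP.

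If $\mathcal H$ is flat, the integer cells of a tree form a chain at its top, and each monomial contains all or none of them. We can move the absolute values of the nonzero ones onto a single cell, replacing each other cell by its sign. This can be done while preserving $x^*\ne v$. If $x^*$ is one of several nonzero cells, choose $x^*$ itself when $\operatorname{sign}(x^*)=v$, and another cell otherwise.

Guess the chosen cells and substitute the signs for the other integer cells. Every remaining integer cell is a root, so (1) says that $z_x\in\mathbb Z$. Eliminating the real unknowns as in Theorem 2 leaves an integer program. ∎

**Theorem 3 (Minimal-repair checking).** Let $\mathcal H$ have arbitrary attribute types. Under either semantics, deciding whether a given repair is minimal is

1. coNP-complete if $\mathcal H$ is flat;
2. coNEXP-complete if $\mathcal H$ is hierarchical and not flat;
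3. undecidable if $\mathcal H$ is not hierarchical.

*Proof. (Membership)* To refute minimality, guess a smaller set of cells and apply Lemma 3.

*(Hardness)* Let $\Sigma$ be a simple system, with divisibility atoms in case 2 and multiplication atoms in case 3. We build an $\mathcal H$-formula and declare some cells *open*. Fix an integer attribute $A_0$ and a product $e_0$ containing it.

- Each unknown is represented by $e_0(i)$ in a fresh copy $i$, in which $A_0$ is open.
- In case 2, fix attributes $A,B$ with $B$ integer and $\mathcal H_B\subsetneq\mathcal H_A$. Pick $e\in\mathcal H_A\setminus\mathcal H_B$ and $e'\in\mathcal H_B$. An atom $u\mid v$ becomes $e(i)=u\wedge e'(i)=v$, in a fresh copy with $A$ and $B$ open.
- In case 3, fix $A,B$ and products $e\in\mathcal H_A\setminus\mathcal H_B$, $e'\in\mathcal H_B\setminus\mathcal H_A$ and $e''\in\mathcal H_A\cap\mathcal H_B$. An atom $uv=w$ becomes $e(i)=u\wedge e'(i)=v\wedge e''(i)=w$, in a fresh copy with $A$ and $B$ open.

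Keep the linear atoms of $\Sigma$, and require every term used to be at least 1. When all cells that are not open equal 1, the formula is satisfiable iff $\Sigma$ is solvable.

Add a copy 0, call its $A_0$-cell the *switch*, and put $\sigma=e_0(0)$. Encode the formula as in Theorem 2, but impose each equation $L=0$ as $-\sigma\le L\le\sigma$. The set of constraints is still fixed. In the database $D$, the open cells and the switch hold 0, and all other cells hold 1.

Let $O$ be the set of open cells. Every repair updates all of $O$, since each open cell is a factor of a term that must be at least 1. A repair that updates only $O$ leaves $\sigma=0$, so $O$ is feasible iff $\Sigma$ is solvable.

Let $\rho_1$ set the open cells and the switch to 1. Then all products equal 1 and every equation is off by at most $\sigma=1$, so $\rho_1$ is a repair. Under either semantics, it is minimal iff $\Sigma$ is unsolvable. Lemma 2 completes the proof. ∎

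### 3.2 Consistent query answers

**Definition 5 (Consistent query answer [8]).** A *query* is a ground atom $q$. Under a given minimality semantics, its *consistent answer* on $D$ is true iff $q\in\rho(D)$ for every minimal repair $\rho$.

**Theorem 4 (Consistent query answers).** Let $\mathcal H$ have arbitrary attribute types.

1. If $\mathcal H$ is flat, consistent query answering is in $\Pi_2^p$ for *set*-minimal repairs and in $\Delta_2^p[\log n]$ for *card*-minimal repairs.
2. If $\mathcal H$ is hierarchical and not flat, it is NEXP-hard and in $\mathrm P^{\mathrm{NEXP}}$ under both semantics.
3. If $\mathcal H$ is not hierarchical, it is undecidable under both semantics.

*Proof. (Membership)* Use Lemma 3 as an oracle. Under the *set*-minimal semantics, the answer is false iff there is a set $S$ such that some repair within $S$ falsifies $q$ and no $S\setminus\{x\}$ with $x\in S$ is feasible. The problem is therefore in $\mathrm{coNP}^{\mathcal C}$. For $\mathcal C=\mathrm{NEXP}$, this class equals $\mathrm P^{\mathrm{NEXP}}$ [12].

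Under the *card*-minimal semantics, find the least size of a feasible set by binary search, answering true if there is none. One further query asks whether a repair of that size falsifies $q$.

*(Hardness)* Use the database of Theorem 3, and let $q$ be its tuple containing the switch. If $\Sigma$ is solvable, every minimal repair updates exactly $O$ and preserves $q$. Otherwise $\rho_1$ is minimal and falsifies $q$. ∎

## Conclusions and Future Work

For products of distinct attributes, we have identified the decidable cases sought in [8]. Hierarchy governs minimal repairs and consistent answers. When no product mixes the two numerical domains, saturation and linear independence govern repair existence.

Three questions are not settled here. The first is repair existence for non-hierarchical families with mixed products. With $r,s$ real and $m,n$ integer, the family $\{rm,rn,sm,sn\}$ already encodes Hilbert's tenth problem over $\mathbb Q$, whose undecidability is very recent (see [5]). The second concerns repeated factors, where the family $\{A^2\}$ leads to Büchi's problem (see [21]). The third is to close the gap between the bounds in Theorem 4(2).

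## Appendix: Proof of Theorem 1

**Theorem 1.** *Solvability, in positive integers or in $\mathbb Z$, of integer polynomial inequalities whose non-constant monomials are multilinear and form a saturated family is in NEXP.*

Guessing signs reduces the problem over $\mathbb Z$ to the positive one, because subfamilies remain saturated. Let $n$ be the input length, $X$ the set of unknowns and $\mathcal H$ the family of monomials. Write the system as $Aa\ge c$, where $a=(a_e)_{e\in\mathcal H}$ is the vector of values of the monomials. Put
$$M=\Big\{\sum_{x\in X}m_x\mathbf 1_{\mathcal H_x}: m_x\in\mathbb N\Big\}.$$
By unique factorization, a positive integer vector $a$ is a vector of monomial values iff $(v_p(a_e))_e\in M$ for every prime $p$.

Saturation is used only through the following consequence, obtained by splitting $U$ into connected components:
$$\text{if $U$ is an upset contained in some $\mathcal H_x$, then }\mathbf 1_U\in M.\tag{2}$$

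### A.1 Charts and patterns

We use a standard fact about integer programs (cf. [10]).

**Fact.** Let $P=\{y\in\mathbb R^d:y\ge0,\ By\ge h\}$, where the entries of $B$ and $h$ are integers of at most $L$ bits. Every integer point of $P$ has the form $b+\sum_jn_jr_j$ with $n_j\in\mathbb N$. Here $b$ is an integer point of $P$, the $r_j$ are linearly independent integer vectors with $r_j\ge0$ and $Br_j\ge0$, and all entries of $b$ and the $r_j$ have at most $\mathrm{poly}(d)\,L$ bits.

To see this, write the point as a convex combination of vertices plus a nonnegative combination of independent integer extreme rays. Move the fractional parts of the latter coefficients into $b$. Cramer's rule gives the bounds.

A *form* is an affine polynomial over $\mathbb Q$ in parameters $y_1,\dots,y_d$. A *chart* is a list of integer forms
$$f_e=b_e+\sum_{j=1}^dr_{ej}y_j\qquad(e\in\mathcal H)$$
such that $d\le|\mathcal H|$, $b_e\ge1$, $r_{ej}\ge0$, $Ab\ge c$, and $Ar_j\ge0$ for every column $r_j$. Its *size* $L$ is the largest bit length of a coefficient. Every $\alpha\in\mathbb N^d$ gives a positive vector $(f_e(\alpha))_e$ that satisfies the inequalities.

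Let $\mathbb Z_{(p)}$ be the set of rationals with denominator prime to $p$. A *$p$-solution* of the chart is a point $\beta\in\mathbb Z_{(p)}^d$ such that all $f_e(\beta)$ are nonzero and $(v_p(f_e(\beta)))_e\in M$. Any point congruent to $\beta$ modulo $p^k$, where $k$ exceeds these valuations, is again a $p$-solution. A *solution* is a point of $\mathbb N^d$ that is a $p$-solution for every $p$. By the Fact, the system is solvable iff some chart has a solution, and that chart can be taken of polynomial size.

Add the forms $f_0=1$ and $f_j=y_j+1$ $(1\le j\le d)$, and let $T=\mathcal H\sqcup\{0,\dots,d\}$. Put $N=2|\mathcal H|+1\ge|T|$. Let $\Delta$ be the product of the absolute values of all nonzero minors of the coefficient matrix of $(f_t)_{t\in T}$. Then $\log\Delta\le2^{O(N)}L$, and Cramer's rule gives:
$$\text{if an integer form $g$ lies in the span of some $f_t$, then $\Delta g$ is an integer combination of them.}\tag{3}$$

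A set $F\subseteq T$ is *closed* if it contains every $t$ such that $f_t$ lies in the span of $\{f_s:s\in F\}$. The *level* of a form is the largest index of a parameter occurring in it, or 0 for a constant. Let $V_j$ be the space of forms of level at most $j$.

**Definition 6 (Pattern).** Let $e\in\mathcal H$, and let $f_e$ have level $j\ge1$. A *pattern* for $e$ is a function $w:T\to\mathbb N$ such that

- (P1) $w(e)=1$ and $w|_{\mathcal H}\in M$;
- (P2) $\{t:w(t)\ge s\}$ is closed for every $s\ge1$;
- (P3) $\operatorname{span}\{f_t:w(t)\ge1\}\cap V_j=\mathbb Qf_e$.

A pattern prescribes the valuations of all the forms at a prime that first appears in the value of $f_e$. Condition (P3) corresponds to Lipshitz's increasing form.

### A.2 From local solutions to a solution

**Lemma 4.** If a chart has a $p$-solution for every prime $p$, and a pattern for every $e\in\mathcal H$ with $f_e$ non-constant, then it has a solution.

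*Proof.* We first attach a basis to each pattern. Let $w$ be the pattern for $e$, let $j$ be the level of $f_e$, and put $W_s=\operatorname{span}\{f_t:w(t)\ge s\}$. Choose a basis of $W_1$ greedily from the $f_t$, in decreasing order of their *weight* $w(t)$. By (P2) we have $f_e\notin W_2$, so the basis can include $f_e$. Its members of weight at least $s$ span $W_s$.

By (P3), $W_1\cap V_{j-1}=0$. We can therefore add the *old* forms $1,y_1,\dots,y_{j-1}$, and then complete to a basis of $V_d$ with forms that are given weight 0. Call a basis member *free* if it is neither old nor $f_e$. Expand each $f_t$ in this basis, and let $g_{e,t}\in V_{j-1}$ be the part of the expansion on the old forms.

Let $G$ consist of all $f_e$ and all nonzero $g_{e,t}$. Call a prime *exceptional* if it is at most $N$, or if it divides the numerator or denominator of a nonzero coefficient of the chart or of one of these expansions.

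We choose $\alpha_1,\dots,\alpha_d\in\mathbb N$ in turn, maintaining two properties after step $j$:

- no form of $G\cap V_j$ vanishes at $(\alpha_1,\dots,\alpha_j)$;
- for every prime $p$, the tuple $(\alpha_1,\dots,\alpha_j)$ extends to a $p$-solution.

Both hold for $j=0$. At step $j$, let $\Pi$ consist of the exceptional primes and the primes dividing the numerator or denominator of some $g(\alpha)$ with $g\in G\cap V_{j-1}$. This set is finite. For each $p\in\Pi$, take a $p$-solution extending $(\alpha_1,\dots,\alpha_{j-1})$. Its $j$th coordinate matters only modulo a power of $p$. By the Chinese remainder theorem, infinitely many $\alpha_j\in\mathbb N$ preserve extendability for all $p\in\Pi$. Choose one for which no form of $G$ of level $j$ vanishes.

It remains to prove extendability for $p\notin\Pi$. No $f_e$ of level less than $j$ has its value divisible by $p$. Suppose the same is true at level $j$. Then choose the later coordinates one at a time so that no $f_e$ vanishes modulo $p$. This is possible because each form excludes one residue at its own level and $p>N$. All valuations are then 0, and $0\in M$.

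Otherwise, some $f_e$ of level $j$ has $k=v_p(f_e(\alpha))\ge1$. Take its pattern $w$ and the attached basis. Define a linear map $\pi:V_d\to\mathbb Q$ by sending the old forms and $f_e$ to their values at $\alpha$, and each free member $h$ of weight $s$ to $p^{ks}z_h$. The integers $z_h$ are to be chosen.

For $t\in T$, the number $\pi(f_t)/p^{kw(t)}$ is an affine function of the $z_h$ with coefficients in $\mathbb Z_{(p)}$. We claim that this function is not identically zero modulo $p$. If the expansion of $f_t$ involves a free member of weight $w(t)$, the corresponding coefficient is a unit. If it does not, then since $f_t\notin W_{w(t)+1}$ by (P2), there are two possibilities:

- $w(t)=1$ and the expansion involves $f_e$. The constant term is then a unit times $f_e(\alpha)/p^k$.
- $w(t)=0$ and $g_{e,t}\ne0$. The constant term is then congruent to the unit $g_{e,t}(\alpha)$.

This proves the claim. Each of these at most $N$ functions vanishes on at most a fraction $1/p$ of the choices modulo $p$, and $p>N$. Hence some choice gives
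$$v_p(\pi(f_t))=k\,w(t)\qquad\text{for all }t\in T.$$
Put $\beta_i=\pi(y_i)=\pi(f_i)-1\in\mathbb Z_{(p)}$. Since $\pi(1)=1$, the map $\pi$ is evaluation at $\beta$. We have $\beta_i=\alpha_i$ for $i<j$, and also $\beta_j=\alpha_j$ because $\pi(f_e)=f_e(\alpha)$. Finally $k\,w|_{\mathcal H}\in M$, so $\beta$ is the required $p$-solution.

After step $d$, the point $\alpha$ is a solution. ∎

### A.3 Existence of patterns

A pattern must take the value exactly 1 on $e$, while the valuations in a solution may be large. The next lemma lets us replace valuations by powers of $N$, retaining only their rough order.

**Lemma 5.** Let $r:\mathcal H\to\mathbb N$ be monotone under inclusion. Suppose that every $e$ with $r(e)>0$ contains an unknown that lies in no difference $e_2\setminus e_1$ with $e_1\subset e_2$ and $r(e_1)=r(e_2)>0$. Define $w(e)=N^{r(e)-1}$ if $r(e)>0$, and $w(e)=0$ otherwise. Then $w\in M$.

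*Proof.* Call *blocks* the connected components of the sets $r^{-1}(s)$, $s\ge1$. For a block $C$, let $U_C$ be the smallest upset that contains $C$ and is a union of blocks. The set $C\cup\{e:r(e)>r(C)\}$ has these properties, so all other blocks in $U_C$ have larger $r$.

Take $e\in C$ and an unknown $x\in e$ as in the hypothesis. Then $\mathcal H_x\cap\{r>0\}$ is also an upset that contains $C$ and is a union of blocks. Hence $U_C\subseteq\mathcal H_x$, and $\mathbf 1_{U_C}\in M$ by (2).

In increasing order of $r(C)$, define
$$n_C=N^{r(C)-1}-\sum_{C'\ne C,\ C\subseteq U_{C'}}n_{C'}.$$
The sum is empty if $r(C)=1$. Otherwise, by induction, it has fewer than $N$ terms, each between 0 and $N^{r(C)-2}$. So $0\le n_C\le N^{r(C)-1}$, and $w=\sum_Cn_C\mathbf 1_{U_C}\in M$. ∎

To *cluster* a finite set by a function $u$ *at gap* $\gamma$ means to sort it by $u$ and cut wherever consecutive values differ by more than $\gamma$.

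**Lemma 6.** Let $\alpha$ be a solution of a chart of size $L$, with $\alpha_1\le\dots\le\alpha_d$. Let $e\in\mathcal H$ have $f_e$ non-constant. Then either $e$ has a pattern with values at most $N^N$, or some nonzero integer form with coefficients of at most $2^{\mathrm{poly}(n)}L$ bits vanishes at $\alpha$.

*Proof.* Let $j$ be the level of $f_e$. Let $F$ be the smallest closed subset of $T$ such that $e\in F$ and $F\cap\mathcal H$ is an upset, and let $W$ be the span of its forms.

The set $F$ is built from $\{e\}$ in fewer than $N$ steps, each adding either a member of the current span or a monomial containing a current one. In the first case (3) applies. In the second, the value of the new form at $\alpha$ is a multiple of an earlier value. Applying (3) once more gives
$$f_e(\alpha)\mid\Delta^Ng(\alpha)\qquad\text{for every integer form }g\in W.\tag{4}$$

*Case 1: $W\cap V_j\ne\mathbb Qf_e$.* By Cramer's rule, $W\cap V_j$ contains an integer form $g\notin\mathbb Qf_e$ with coefficients of $\mathrm{poly}(N)\,L$ bits. Let $\|g\|$ be the sum of their absolute values. The ordering of $\alpha$ gives
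$$|g(\alpha)|\le\|g\|(1+\alpha_j)\le\|g\|\,f_e(\alpha).$$
By (4), $\Delta^Ng(\alpha)=\kappa f_e(\alpha)$ for an integer $\kappa$ with $|\kappa|\le\Delta^N\|g\|$. The form $\Delta^Ng-\kappa f_e$ is as required.

*Case 2: $f_e(\alpha)$ divides $\Delta^E$, where $E=N+|X|N^2$.* The form $f_e-f_e(\alpha)$ is as required.

*Case 3: neither of the above.* There is a prime $p$ such that $u(e)>E\delta$, where $u(t)=v_p(f_t(\alpha))$ and $\delta=v_p(\Delta)$. By (4),
$$u(t)\ge u(e)-N\delta>|X|N^2\delta\qquad(t\in F).\tag{5}$$
Cluster $F$ by $u$ at gap $N\delta$, and number the clusters upwards from 1. Let $r(t)$ be the number of the cluster of $t$, with $r=0$ outside $F$. Put $w=N^{r-1}$ on $F$ and $w=0$ elsewhere. We check that $w$ is a pattern.

Condition (P3) holds because Case 1 does not apply. For (P2), suppose that $f_t$ lies in the span of the forms with $r\ge s$, where $s\ge1$. Then $t\in F$. By (3), $u(t)$ is at least the least value of $u$ on those forms minus $\delta$. So $t$ is not in a lower cluster.

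For (P1), the first inequality in (5) gives $r(e)=1$. Write $u|_{\mathcal H}=\sum_xm_x\mathbf 1_{\mathcal H_x}$ with $m_x\in\mathbb N$. The function $r$ is monotone on $\mathcal H$, because $u$ is monotone and $F\cap\mathcal H$ is an upset. By (5), every monomial in $F$ contains an unknown $x$ with $m_x>N^2\delta$. If $e_1\subset e_2$ lie in one cluster, then $u(e_2)-u(e_1)\le N^2\delta$, so $x\notin e_2\setminus e_1$. Lemma 5 gives $w|_{\mathcal H}\in M$. ∎

**Lemma 7.** If the system is solvable, some chart of size $2^{\mathrm{poly}(n)}$ has a solution and has a pattern with values at most $N^N$ for every non-constant $f_e$.

*Proof.* Start with a chart of polynomial size and a solution $\alpha$. Permute the parameters so that $\alpha$ is sorted. If a pattern is missing, Lemma 6 gives a nonzero form $g$ with $g(\alpha)=0$.

Apply the Fact to the point $\alpha$ of $\{y\ge0:g(y)=0\}$. It yields fewer than $d$ independent vectors $r_j$. Substituting $y=b+\sum_jy'_jr_j$ gives a chart with fewer parameters that still has a solution. There are at most $|\mathcal H|$ such rounds, and each multiplies the size by at most $2^{\mathrm{poly}(n)}$. ∎

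### A.4 Small local solutions

**Lemma 8.** Suppose that a chart of size $2^{\mathrm{poly}(n)}$ has a solution $\alpha$, and let $p$ be a prime dividing some $b_e$. Then the chart has an integer $p$-solution of $2^{\mathrm{poly}(n)}$ bits.

*Proof.* Put $u(t)=v_p(f_t(\alpha))$ and $\delta=v_p(\Delta)\le2^{\mathrm{poly}(n)}$. Cluster $T$ by $u$ at gap $\delta$. Consider the following conditions on $u':T\to\mathbb N$:

- $u'(0)=0$ and $u'|_{\mathcal H}\in M$;
- $u'(t)-u'(s)=u(t)-u(s)$ if $s$ and $t$ are in the same cluster;
- $u'(t)-u'(s)\ge\delta+1$ if $t$ is in a higher cluster than $s$.

With the multiplicities $m_x$ as extra unknowns, this is an integer program of polynomial bit size. It is satisfied by $u$. By the Fact, it has a solution $u'$ with values at most $2^{\mathrm{poly}(n)}$.

Choose a basis of $V_d$ greedily from the $f_t$, in decreasing order of $u$. Define a linear map by $\pi(f_s)=p^{u'(s)-u(s)}f_s(\alpha)$ on this basis. Each $f_t$ expands as $g+h$, where $g$ uses basis members in the cluster of $t$ and $h$ uses members of higher clusters. By (3), all coefficients have valuation at least $-\delta$.

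It follows that $v_p(h(\alpha))>u(t)$, and so $v_p(g(\alpha))=u(t)$. Likewise $v_p(\pi(h))>u'(t)$, while $\pi(g)=p^{u'(t)-u(t)}g(\alpha)$ has valuation $u'(t)$. Thus $v_p(\pi(f_t))=u'(t)$ for all $t\in T$.

In particular, $\pi(1)$ is a unit and every $\pi(y_j)$ lies in $\mathbb Z_{(p)}$. The point $\beta_j=\pi(y_j)/\pi(1)$ is therefore a $p$-solution. Reduce it modulo $p^{1+\max u'}$. Since $\log_2p\le L$, the result has the stated size. ∎

### A.5 The algorithm

Guess the following data, of total length $2^{\mathrm{poly}(n)}$:

1. a chart;
2. a pattern for every $e\in\mathcal H$ with $f_e$ non-constant;
3. the prime factorizations of the constants $b_e$;
4. an integer $p$-solution for each prime in these factorizations.

Each membership in $M$ is accompanied by its multiplicities $m_x$. The guess is checked in time polynomial in its length, by linear algebra, integer arithmetic and primality testing.

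If the system is solvable, Lemmas 7 and 8 provide such data. Conversely, suppose that the check succeeds. For a prime $p$ that divides no $b_e$, the origin is a $p$-solution. So the chart has a $p$-solution for every prime, and Lemma 4 shows that the system is solvable. ∎
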